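# Network-Independent Dynamic Regret with Bounded Constraint Violation over Unbalanced Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ agents that minimize a sum of time-varying convex costs under a coupled inequality constraint. They communicate over unbalanced directed graphs that are strongly connected over windows of $B$ rounds. The DUST algorithm of Wang, Zhu, Sou and Lu has a dynamic regret bound with a network factor $N^{O(NB)}$, and constraint violation $O(T^{3/4})$, or $O(\sqrt T)$ under Slater's condition. We give an algorithm whose dynamic regret matches the centralized optimum up to an absolute constant, on every such network and at every horizon. With $L=(N-1)B$, its violation under Slater's condition is $O(NL^{3/2})$ uniformly in $T$, and we prove that the exponent $3/2$ is optimal. Without Slater's condition, the best violation bound independent of the number of constraints is $\Theta(N\sqrt{LT})$ for large $T$. For a fixed number of constraints, one exchange of constraint data makes the violation bounded again.

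## I. Introduction

In distributed online convex optimization with coupled constraints, agents share a resource, such as the capacity of a power line, while their private costs change unpredictably. Each agent learns its own cost promptly but hears about the others late. This paper asks how much that lateness must cost.

Primal-dual methods for this problem were developed in [2]–[5]. The closest to our work is DUST [1]. On unbalanced networks it has dynamic regret $O(\sqrt T+V_T)$, where $V_T$ is a weighted variation of the minimizers. Its violation is $O(T^{3/4})$, or $O(\sqrt T)$ under Slater's condition, and its constants are of size $N^{O(NB)}$ [1, Remark 1]. For nonseparable time-varying constraints on undirected graphs, [6] reports $O(\sqrt T)$ static regret and violation, both scaled by the inverse spectral gap. Centralized methods achieve $O(\sqrt T)$ static regret with bounded violation [7], [8]. Late information usually multiplies the regret: the bound in [9] for feedback delay $\tau$ is $O(\sqrt{\tau T})$, and a network factor is unavoidable in consensus problems [10].

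We show that coupled constraints need no such factor, even if the violation must stay bounded. Our algorithm is a distributed anchored method with predicted prices (DAMP). Write $L=(N-1)B$. The contributions are the following.

1. DAMP has the optimal $O(\sqrt{T(1+P_T)})$ dynamic regret against every feasible sequence of path length $P_T$. It also satisfies the $O(\sqrt T+V_T)$ bound of [1]. Neither bound depends on the communication graphs.
2. Under Slater's condition its violation is $O(NL^{3/2})$ on every time interval. A regret bound $\kappa$ times larger reduces this to $O(NL^{3/2}/\kappa)$.
3. Without Slater's condition its violation is $O(N\sqrt{LT})$ for large $T$, and a variant has bounded violation.
4. The rates $NL^{3/2}/\kappa$ and $N\sqrt{LT}$ have matching lower bounds, valid for randomized algorithms with unlimited messages.

Section II states the problem, and Section III derives DAMP. Sections IV and V give the upper and lower bounds, and Section VI concludes. Proofs are in the Appendix.

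We write $\|\cdot\|$ for the Euclidean norm, $[\cdot]_+$ for the positive part, and $\mathbb I\{\cdot\}$ for an indicator. Vector inequalities are componentwise. The letters $C$ and $c$ denote positive absolute constants, which may change between occurrences.

## II. Problem Formulation

There are $N\ge2$ nodes. In round $t$, node $i$ chooses $x_{i,t}\in X_i$, observes its cost function $f_{i,t}$, and then sends messages along its outgoing edges in a directed graph $\mathcal G_t$.

**Assumption 1.** For some integer $B\ge1$ and all $k\ge0$, the union of $\mathcal G_{kB+1},\dots,\mathcal G_{(k+1)B}$ is strongly connected.

Let $L=(N-1)B$, and divide time into blocks $I_k=\{(k-1)L+1,\dots,kL\}$. A forwarded vector reaches a new node in every window of $B$ rounds until all nodes have it. So within one block the nodes can compute the exact average of one vector per node, using messages of at most $N$ labelled vectors. Our upper bounds hold for any block length that permits this, for example the diameter of a fixed graph.

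The problem at time $t$ is

$$\min_{x_i\in X_i}\ \sum_{i=1}^N f_{i,t}(x_i)\quad\text{subject to}\quad\sum_{i=1}^N g_i(x_i)\le \mathbf 0_p. \tag{1}$$

**Assumption 2.** Problem (1) is feasible, and for all $i,t$:

1. $X_i$ is compact and convex, with diameter at most $R$.
2. $f_{i,t}$ is convex and has a subgradient $\partial f_{i,t}(x)$ of norm at most $G$ at each $x\in X_i$.
3. $g_i:X_i\to\mathbb R^p$ has convex components, is $G$-Lipschitz, and satisfies $\|g_i\|\le F$.

These are the conditions used in [1]. Enlarging $F$ if necessary, we take $F\ge GR$.

For any sequence $\mathbf u_t=(u_{1,t},\dots,u_{N,t})$ of feasible points of (1), define

$$\operatorname{Reg}(T)=\sum_{t=1}^T\sum_{i}\big(f_{i,t}(x_{i,t})-f_{i,t}(u_{i,t})\big),\qquad \operatorname{Reg}^c(T)=\Big\|\Big[\sum_{t=1}^T\sum_i g_i(x_{i,t})\Big]_+\Big\|.$$

The regret in [1] is the case where $\mathbf u_t$ solves (1). Put

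$$P_T=\sum_{t<T}\sum_i\|u_{i,t+1}-u_{i,t}\|,\qquad V_T=\sum_{t<T}\sqrt t\sum_i\|u_{i,t+1}-u_{i,t}\|.$$

We seek the smallest violation compatible with regret of order

$$\Gamma_T=G\min\Big\{\sqrt{NRT(NR+P_T)},\ NR\sqrt T+V_T\Big\}.$$

## III. Algorithm Development

A dual method prices the resource according to the accumulated excess demand. Two difficulties arise. The excess is known only after a delay, and large prices inflate the gradients seen by the local learners. We address them in turn.

First we let each node declare a demand $y$. Set $H=3F$ and

$$Z_i=\{(x,y):x\in X_i,\ y\ge g_i(x),\ \|y\|\le H\},\qquad \mathcal Y=\Big\{\frac1N\sum_i v_i:(u_i,v_i)\in Z_i\Big\}.$$

These sets are compact and convex. For a feasible $\mathbf u$, the vectors

$$v_i=g_i(u_i)-\frac1N\sum_j g_j(u_j) \tag{2}$$

sum to zero and satisfy $(u_i,v_i)\in Z_i$. In particular $0\in\mathcal Y$.

Node $i$ will choose $(x_{i,t},y_{i,t})\in Z_i$. Define

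$$\bar y_t=\frac1N\sum_i y_{i,t},\qquad s_k=\frac1L\sum_{t\in I_k}\bar y_t,\qquad S_k=\sum_{j=1}^k s_j,$$

with $s_k=S_k=0$ for $k\le0$. The *anchor* of node $i$ in block $k$ is its mean demand in the previous block:

$$a_{i,1}=0,\qquad a_{i,k}=\frac1L\sum_{t\in I_{k-1}}y_{i,t}\quad(k\ge2).$$

The anchors of block $k$ average to $s_{k-1}$, and the nodes compute this average during block $k$. Hence, when block $k$ starts, every node can form the following prediction of $S_k$:

$$q_k=S_{k-2}+2s_{k-2}. \tag{3}$$

Fix $\theta\in(0,1]$ and set

$$\rho=\frac{\theta GR}{H^2},\qquad\gamma=\frac\rho9,\qquad M=\frac{33H^2}{\theta},\qquad\beta=\frac{H^2}{M^2}.$$

With $\xi_k=\langle q_k,s_k\rangle$ and $\omega_{-1}=\omega_0=GR/L$, the price is

$$\lambda_k=(\gamma+b_k)q_k,\qquad b_k=\beta\omega_{k-2}\,\mathbb I\{\xi_{k-2}\ge-M\},\qquad\omega_k=\omega_{k-2}+b_k\xi_k. \tag{4}$$

The extra gain $b_k$ is needed only for the sharp rate in Theorem 2.

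Each node also runs a learner for linear losses, specified after Lemma 1, which proposes $z_{i,t}\in X_i$. For $t\in I_k$ the node plays

$$(x_{i,t},y_{i,t})\in\arg\min_{(x,y)\in Z_i}\Big\{G\|x-z_{i,t}\|+\langle\lambda_k,y\rangle+\frac\rho2\|y-a_{i,k}\|^2\Big\}. \tag{5}$$

The anchor term will pay for the prediction error in (3), which resolves the first difficulty. The objective in (5) is finite and convex everywhere, so optimality provides a vector $h_{i,t}$ with

$$\|h_{i,t}\|\le G,\qquad\langle h_{i,t},x_{i,t}-z_{i,t}\rangle=G\|x_{i,t}-z_{i,t}\|, \tag{6}$$

$$\langle\lambda_k+\rho(y_{i,t}-a_{i,k}),\,y_{i,t}-v\rangle\le\langle h_{i,t},u-x_{i,t}\rangle\quad\text{for all }(u,v)\in Z_i. \tag{7}$$

The learner receives the loss vector $c_{i,t}=\partial f_{i,t}(x_{i,t})-h_{i,t}$. Its norm is at most $2G$ whatever the price, which resolves the second difficulty.

**Algorithm 1 (DAMP).** In each block $k=1,2,\dots$, node $i$ does the following.

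1. Compute $a_{i,k}$, and compute $\lambda_k$ from (3)–(4).
2. In each round, solve (5), play $x_{i,t}$, and pass $c_{i,t}$ to the learner.
3. Meanwhile, forward the anchors of block $k$ to obtain $s_{k-1}$.

The nodes know $N,L,G,R,F$. They do not need $T$, $P_T$, a feasible point or a Slater margin.

Several ingredients are borrowed. Extrapolated queues appear in [7], and the anchor term resembles the proximal term of exchange ADMM [12]. The unsquared penalty in (5) adapts the constraint reduction of [13]. The recursion for $\omega_k$ is a betting scheme [14], interleaved as in [15].

## IV. Dynamic Regret and Constraint Violation Bounds

Assumptions 1 and 2 hold throughout this section. We begin with a known guarantee.

**Lemma 1** (Ader [11, Theorems 3 and 4], for linear losses). *Given a horizon $n$ and a compact convex set $X$ of diameter at most $R$, there is a deterministic online algorithm choosing $z_t\in X$ such that, for all $\|c_t\|\le2G$ and $u_1,\dots,u_n\in X$,*

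$$\sum_{t=1}^n\langle c_t,z_t-u_t\rangle\le CG\sqrt{nR\Big(R+\sum_{t<n}\|u_{t+1}-u_t\|\Big)}.$$

Padding with zero losses extends this to prefixes. Each node restarts this learner at times $2^r$, $r\ge0$, with horizon $2^r$.

The next three lemmas use only the following properties of the sets: $Z_i$ is a compact convex subset of $X_i$ times a Euclidean ball of radius $H$ about $0$, and $0\in\mathcal Y$. They remain true if $b_k\equiv0$. They also remain true if, in round $t\in I_k$, each node uses in (5) its own price within $GR/(2H\sqrt t)$ of $\lambda_k$.

**Lemma 2.** *For $t\in I_k$ and $(u,v)\in Z_i$,*

$$\begin{aligned}&f_{i,t}(x_{i,t})-f_{i,t}(u)+\langle\lambda_k,y_{i,t}-v\rangle+\frac\rho2\|y_{i,t}-a_{i,k}\|^2\\&\qquad\le\langle c_{i,t},z_{i,t}-u\rangle+\frac\rho2\big(\|a_{i,k}-v\|^2-\|y_{i,t}-v\|^2\big)+\frac{GR}{\sqrt t},\end{aligned} \tag{8}$$

$$\langle\lambda_k,y_{i,t}-v\rangle\le3GR. \tag{9}$$

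*Proof.* See Appendix A.

**Lemma 3.** *For $t\in I_k$ and $w\in\mathcal Y$,*

$$\langle q_k,\bar y_t-w\rangle\le27H^2/\theta. \tag{10}$$

*Moreover, with $k(t)$ the block containing $t$, for every $T$,*

$$N\sum_{t=1}^T\langle\lambda_{k(t)},\bar y_t\rangle+\frac\rho2\sum_{t=1}^T\sum_i\|y_{i,t}-a_{i,k(t)}\|^2\ge-2NGR. \tag{11}$$

*Proof.* See Appendix B.

By (11), the anchor terms absorb the losses caused by stale prices. The network then affects the regret only through the movement of the comparator's demands.

**Lemma 4.** *If $(u_{i,t},v_{i,t})\in Z_i$ and $\sum_iv_{i,t}=0$ for all $t$, then*

$$\operatorname{Reg}(T)\le C\Gamma_T+\theta GR\min\Big\{2NT,\ 4L\Big(N+\frac1H\sum_{L<t<T}\sum_i\|v_{i,t+1}-v_{i,t}\|\Big)\Big\}. \tag{12}$$

*Proof.* See Appendix C.

**Theorem 1.** *Let $1\le\kappa\le\sqrt L$ and $\theta=\kappa/\sqrt L$. For every $T\ge1$ and every feasible comparator sequence, DAMP satisfies*

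$$\operatorname{Reg}(T)\le C\kappa\,G\min\Big\{\sqrt{NRT(NR+P_T)},\ NR\sqrt T+V_T\Big\}.$$

*Proof.* See Appendix D.

For $\kappa=1$, the second term in the minimum is the bound of [1, Theorem 1] without its network factor. The first is sublinear whenever $P_T=o(T)$, and it is optimal even for a centralized algorithm, by the argument of [11]. Indeed, take $g_i=0$, $X_i=[0,R]$ and $f_{i,t}(x)=G\sigma_tx$ with independent fair signs $\sigma_t$. The best comparator that is constant on $J$ equal segments has $P_T\le NR(J-1)$ and forces expected regret at least $cNGR\sqrt{JT}$.

We turn to the violation.

**Theorem 2.** *In the setting of Theorem 1, for every $T\ge1$,*

$$\operatorname{Reg}^c(T)\le NF\Big(12\sqrt{LT}+\frac{201L^{3/2}}{\kappa}\sqrt{\ln(4T)}\Big).$$

*Proof.* See Appendix E.

This replaces the $O(T^{3/4})$ of [1, Theorem 2]. Under strict feasibility the same algorithm has no growth in $T$ at all.

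**Assumption 3.** There are $\epsilon>0$ and $\hat x_i\in X_i$ with $\frac1N\sum_ig_i(\hat x_i)\le-\epsilon\mathbf 1_p$.

**Theorem 3.** *In the setting of Theorem 1 and under Assumption 3, for every $T\ge1$,*

$$\operatorname{Reg}^c(T)\le\frac{324\,NF^2L^{3/2}}{\kappa\epsilon}.$$

*The violation accumulated over any interval of rounds is at most twice this bound.*

*Proof.* See Appendix F.

The corresponding bound in [1, Theorem 3] is $O(\sqrt T)$. Assumption 3 can also be dropped, which admits equality constraints, if the nodes disclose their demand sets $Y_i=\{y:(x,y)\in Z_i\text{ for some }x\}$ once.

**Theorem 4.** *Suppose the nodes may forward the sets $Y_i$ during the first block. Then, without Assumption 3, a preconditioned version of DAMP satisfies, for every $T$ and every feasible comparator sequence,*

$$\operatorname{Reg}(T)\le C\Gamma_T,\qquad\operatorname{Reg}^c(T)\le217\,pN^4FL^2.$$

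*Proof.* See Appendix G.

DUST needs neither node labels nor knowledge of $N$ and $B$. DAMP can work in that communication model at a logarithmic cost in violation.

**Corollary 1.** *Suppose, as in [1], that the nodes communicate only through column stochastic matrices $W_t$ supported on the edges of $\mathcal G_t$ and the diagonal, with these entries at least $\underline w>0$. A version of DAMP with messages in $\mathbb R^{p+1}$ and no knowledge of the network satisfies*

$$\operatorname{Reg}(T)\le C\Gamma_T+C_0,\qquad\operatorname{Reg}^c(T)\le CNF\sqrt T\ln^{3/2}(4T)+C_0.$$

*Under Assumption 3, $\operatorname{Reg}^c(T)\le CNF^2\epsilon^{-1}\ln^4(4T)+C_0$. Here $C_0$ depends only on $N,B,\underline w,F$.*

*Proof.* See Appendix H.

## V. Worst-Case Examples

In place of simulations we give two examples showing that Theorems 2 and 3 are sharp. We normalize $G=R=2$ and $F=4$.

The network is a two-way path on $N$ nodes whose edges are present only when $B$ divides $t$. Let $m=\lceil N/4\rceil$, and let $\mathcal A$ and $\mathcal A'$ be the first and last $m$ nodes. All other nodes have $f_{i,t}=0$ and $g_i=0$. The groups are $\ell=N-2m+1$ hops apart, and $D=\ell B$ lies in $[L/2,L]$.

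Divide the horizon into $K=\lceil T/D\rceil$ phases of $D$ rounds, the last possibly shorter. At most $\ell-1$ exchanges occur in a phase before its last decision. Therefore *neither group's decisions in a phase depend on the other group's observations in that phase.*

**Example 1.** Let $X_i=[-1,1]$, and let $g_i(x)=x$ in both groups. Assumption 3 holds with $\hat x_i=-1/2$ and $\epsilon=1/4$. Take independent fair signs $\sigma_1,\dots,\sigma_K$. In the spirit of Cover's analysis of binary prediction [17], set

$$\Lambda=\mathbb I\Big\{\sum_j\sigma_j>0\Big\},\qquad\pi_j=\mathbb E[\Lambda\mid\sigma_1,\dots,\sigma_{j-1}].$$

In phase $j$ the cost is $-(\pi_j+\sigma_j)x$ in $\mathcal A$ and $-\pi_jx$ in $\mathcal A'$.

**Example 2.** Let $X_i=\{x\in\mathbb R^{2K}_+:\mathbf 1^\top x\le1\}$. Let $g_i(x)=(x,-x)$ in $\mathcal A$ and $g_i(x)=(-x,x)$ in $\mathcal A'$. For each phase $j$, draw $e_j$ and $e'_j$ independently and uniformly from the coordinate vectors with indices $2j-1$ and $2j$. The cost is $-\langle e_j,x\rangle$ in $\mathcal A$ and $-\langle e'_j,x\rangle$ in $\mathcal A'$.

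**Theorem 5.** *Let $0<\kappa\le\sqrt L/384$. Consider any algorithm on this network. It may be randomized, send unlimited messages, and know $T$, the graphs and all $X_i,g_i$. Suppose it guarantees*

$$\mathbb E\operatorname{Reg}(T)\le\kappa G\sqrt{NRT(NR+P_T)}$$

*against every sequence of minimizers of (1). Then:*

1. *For some $T\le L^2/\kappa^2$, an instance with $p=1$ and $\epsilon=1/4$ has $\mathbb E\operatorname{Reg}^c(T)\ge cNL^{3/2}/\kappa$.*
2. *For every $T\ge L$, an instance with $p\le16T/L$ has $\mathbb E\operatorname{Reg}^c(T)\ge cN\sqrt{LT}$.*

*Proof.* See Appendix I.

**Remark 1.** Let the regret factor satisfy $C\le\kappa\le\sqrt L/384$. By Theorems 1, 3 and 5, the best horizon-independent violation at margin $\epsilon=1/4$, in the worst case over networks, is $\Theta(NL^{3/2}/\kappa)$. By Theorems 1, 2 and 5, the best violation without Assumption 3 and with $p$ unrestricted is $\Theta(N\sqrt{LT})$ once $T\ge L^2\ln(4T)$. In particular, the bound in Theorem 4 cannot be made independent of $p$.

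## VI. Conclusion

For fixed coupled constraints, the centralized dynamic regret and a bounded violation can be attained together on every network satisfying Assumption 1. Under Slater's condition the network costs a violation of order exactly $NL^{3/2}$ in the worst case. We have not determined the best polynomial in Theorem 4, or whether its exchange of demand sets can be avoided.

## Appendix

### A. Proof of Lemma 2

Drop the indices. Using a perturbed price changes (7) by at most $GR/\sqrt t$, because $\|y-v\|\le2H$. Convexity and (7) give

$$f(x)-f(u)+\langle\lambda,y-v\rangle+\rho\langle y-a,y-v\rangle\le\langle\partial f(x)-h,x-u\rangle+GR/\sqrt t.$$

By (6), $\langle\partial f(x)-h,x-z\rangle\le0$, so $x-u$ may be replaced by $z-u$ on the right. The identity $2\langle y-a,y-v\rangle=\|y-a\|^2+\|y-v\|^2-\|a-v\|^2$ now gives (8).

Also $\langle y-a,v-y\rangle\le\|v-a\|^2/4\le H^2$. Hence (7) gives $\langle\lambda,y-v\rangle\le GR+\rho H^2+GR\le3GR$. ∎

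### B. Proof of Lemma 3

We prove by induction on $k\ge1$ that $\omega_k>0$, that (10) holds, and that

$$|\langle q_k,\bar y_t\rangle-\xi_{k-2}|\le M\qquad(t\in I_k). \tag{13}$$

Since $\omega_{k-2}>0$, we have $b_k\ge0$. Averaging (9) over $i$ gives

$$(\gamma+b_k)\langle q_k,\bar y_t-w\rangle\le3GR\qquad(w\in\mathcal Y). \tag{14}$$

This implies (10), as $A:=27H^2/\theta=3GR/\gamma$.

For $k\le2$, both terms on the left of (13) vanish. For $k\ge3$, the vector $q_k-q_{k-2}=3s_{k-2}+s_{k-3}-2s_{k-4}$ has norm at most $6H$. Apply (10) in block $k$ with $w=s_{k-2}$, and average (10) over block $k-2$ with $w=\bar y_t$:

$$\langle q_k,\bar y_t\rangle\le\langle q_k,s_{k-2}\rangle+A\le\xi_{k-2}+6H^2+A,$$

$$\xi_{k-2}\le\langle q_{k-2},\bar y_t\rangle+A\le\langle q_k,\bar y_t\rangle+6H^2+A.$$

Since $6H^2+A\le M$, (13) follows. If $b_k>0$, then $\xi_{k-2}\ge-M$, so (13) and (10) with $w=0$ give

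$$-2M\le\langle q_k,\bar y_t\rangle\le M\qquad(t\in I_k). \tag{15}$$

As $2\beta M=2\theta/33<1/2$, we get $\omega_k=\omega_{k-2}(1+\beta\xi_k)>0$. If $b_k=0$, then $\omega_k=\omega_{k-2}$. The induction is complete.

For (11), let $K=k(T)$. Telescoping over the complete blocks $1,\dots,K-1$ and using (15) in block $K$ gives

$$\sum_{t\le T}b_{k(t)}\langle q_{k(t)},\bar y_t\rangle\ge L\big(\omega_{K-1}+(1-2\beta M)\omega_{K-2}-2\omega_0\big)\ge-2GR. \tag{16}$$

Next, for $t\in I_k$ let $d_t=\bar y_t-s_{k-1}$, and let $\Delta_k=s_k-s_{k-1}$. Then $q_k=S_{k-1}+\bar y_t-d_t-2\Delta_{k-1}$. Young's inequality and $\|d+2\Delta\|^2\le3\|d\|^2+6\|\Delta\|^2$ give

$$\langle q_k,\bar y_t\rangle\ge\langle S_{k-1},\bar y_t\rangle+\tfrac12\|\bar y_t\|^2-\tfrac32\|d_t\|^2-3\|\Delta_{k-1}\|^2.$$

Let $\tilde s_k=L^{-1}\sum_{t\in I_k,\,t\le T}\bar y_t$. By Cauchy–Schwarz, the first two terms summed over these rounds are at least

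$$\frac L2\big(\|S_{k-1}+\tilde s_k\|^2-\|S_{k-1}\|^2\big).$$

Since $\tilde s_k=s_k$ for $k<K$, these expressions telescope to a nonnegative number. Further, $\Delta_0=0$ and $L\|\Delta_k\|^2\le\sum_{t\in I_k}\|d_t\|^2$. Therefore

$$\gamma\sum_{t\le T}\langle q_{k(t)},\bar y_t\rangle\ge-\frac{9\gamma}2\sum_{t\le T}\|d_t\|^2\ge-\frac{\rho}{2N}\sum_{t\le T}\sum_i\|y_{i,t}-a_{i,k(t)}\|^2,$$

where the last step uses $d_t=\frac1N\sum_i(y_{i,t}-a_{i,k(t)})$. Adding (16) proves (11). ∎

### C. Proof of Lemma 4

Sum (8) over $i$ and $t$, and use $\sum_iv_{i,t}=0$ and (11):

$$\operatorname{Reg}(T)\le\sum_{t,i}\langle c_{i,t},z_{i,t}-u_{i,t}\rangle+4NGR\sqrt T+\frac\rho2\sum_iE_i,$$

where $E_i=\sum_{t\le T}(\|a_{i,k(t)}-v_{i,t}\|^2-\|y_{i,t}-v_{i,t}\|^2)$. The middle term is at most $4\Gamma_T$.

Let $P^{(r)}$ be the comparator's path length within $[2^r,2^{r+1})\cap[1,T]$. By Lemma 1 and Cauchy–Schwarz over $i$, the first term is at most $C$ times

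$$G\sum_{r:\,2^r\le T}\sqrt{NR\,2^r(NR+P^{(r)})}\le6\Gamma_T. \tag{17}$$

To verify (17), note that $\sum_r2^{r/2}\le4\sqrt T$. The first form of $\Gamma_T$ follows from $\sqrt{a(a+b)}\le a+\sqrt{ab}$ and $\sum_r\sqrt{2^rP^{(r)}}\le\sqrt{2TP_T}$. The second follows from $\sqrt{a(a+b)}\le a+b$ and $\sum_r2^{r/2}P^{(r)}\le V_T$.

It remains to bound $E_i$. Clearly $E_i\le4H^2T$, and the positive terms from the first two blocks total at most $8H^2L$. For $k\ge3$, let $p_{i,k}$ be the path length of $v_{i,t}$ within $(I_{k-1}\cup I_k)\cap[1,T]$. For $t\in I_k$ with $t\le T$, Jensen's inequality gives

$$\|a_{i,k}-v_{i,t}\|^2\le\frac1L\sum_{\tau\in I_{k-1}}\|y_{i,\tau}-v_{i,t}\|^2\le\frac1L\sum_{\tau\in I_{k-1}}\|y_{i,\tau}-v_{i,\tau}\|^2+4Hp_{i,k}.$$

After summing over at most $L$ values of $t$, the first term is cancelled by the negative terms of $E_i$ from block $k-1$. Each increment of $v_{i,t}$ occurs in at most two of the $p_{i,k}$. Hence

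$$E_i\le8H^2L+8HL\sum_{L<t<T}\|v_{i,t+1}-v_{i,t}\|.$$

Substituting $\rho=\theta GR/H^2$ gives (12). ∎

### D. Proof of Theorem 1

Define $v_{i,t}$ from $\mathbf u_t$ by (2). Then $\sum_i\|v_{i,t+1}-v_{i,t}\|\le2G\sum_i\|u_{i,t+1}-u_{i,t}\|$, and $2G\le H/R$. So the last term of (12) is at most

$$U=\frac{\kappa G}{\sqrt L}\min\{2NRT,\ 4L(NR+P')\},\qquad P'=\sum_{L<t<T}\sum_i\|u_{i,t+1}-u_{i,t}\|.$$

Bounding the minimum by the geometric mean gives $U\le3\kappa G\sqrt{NRT(NR+P_T)}$. If $T\le L$, the first entry gives $U\le2\kappa GNR\sqrt T$. If $T>L$, the second entry and $\sqrt LP'\le V_T$ give $U\le4\kappa G(NR\sqrt T+V_T)$. Thus $U\le4\kappa\Gamma_T$. ∎

### E. Proof of Theorem 2

Let $Q_T=\sum_{t\le T}\bar y_t$. Since $g_i(x_{i,t})\le y_{i,t}$,

$$\operatorname{Reg}^c(T)\le N\|Q_T\|,\qquad\|Q_T\|\le L\|S_{k(T)-1}\|+LH. \tag{18}$$

The vector $S_k-q_k=s_k+s_{k-1}-2s_{k-2}$ has norm at most $4H$. Hence

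$$\|S_k\|^2-\|S_{k-1}\|^2\le2\langle S_k,s_k\rangle\le2\xi_k+8H^2. \tag{19}$$

We claim that $\ln(\omega_j/\omega_{j-2})\ge\beta(\xi_j-4H^2)$ for all $j\ge1$. If $b_j>0$, this follows from (15), from $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$, and from $\beta M^2=H^2$. If $b_j=0$, then $\xi_{j-2}<-M$, so $\xi_j<0$ by (13), while the logarithm is zero.

By (14) with $w=0$, we have $b_j\xi_j\le3GR$, so $\omega_j\le\omega_0(1+3jL)$. Summing the claim gives

$$\sum_{j\le k}\xi_j\le4H^2k+\frac2\beta\ln(1+3kL).$$

With (19) and $\beta^{-1/2}=33H/\theta$, this yields

$$\|S_k\|\le4H\sqrt k+\frac{66H}\theta\sqrt{\ln(1+3kL)}.$$

Take $k=k(T)-1$, so that $kL\le T$. Then (18) gives $\|Q_T\|\le4H\sqrt{LT}+67(HL/\theta)\sqrt{\ln(4T)}$. Substitute $H=3F$ and $\theta=\kappa/\sqrt L$. ∎

### F. Proof of Theorem 3

Note that $\epsilon\le F$. For $\|w\|\le\epsilon$, the vectors $v_i=g_i(\hat x_i)-\frac1N\sum_jg_j(\hat x_j)+w$ have mean $w$ and satisfy $(\hat x_i,v_i)\in Z_i$. So $\mathcal Y$ contains the ball of radius $\epsilon\le H$ about $0$.

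By (10), $\xi_k\le27H^2/\theta-\epsilon\|q_k\|$. Since $\|q_k\|\ge\|S_k\|-4H$, inequality (19) gives

$$\|S_k\|^2-\|S_{k-1}\|^2\le2\big(35H^2/\theta-\epsilon\|S_k\|\big).$$

At a first index with $\|S_k\|>35H^2/(\theta\epsilon)$, the left side would be positive and the right side negative. There is thus no such index, and (18) gives

$$\|Q_T\|\le\frac{36LH^2}{\theta\epsilon}\qquad\text{for all }T. \tag{20}$$

This proves the first claim. The violation over rounds $T_1+1,\dots,T_2$ is at most $N\|Q_{T_2}-Q_{T_1}\|$, which proves the second. ∎

### G. Proof of Theorem 4

In the first block the nodes exchange the sets $Y_i$, play $z_{i,t}$, and pass $\partial f_{i,t}(z_{i,t})$ to their learners. By Lemma 1 and (17), this costs regret at most $C\Gamma_T$. It costs violation at most $NFL$.

*Preconditioning.* Let $\mathcal U=\{(v_1,\dots,v_N)\in\prod_iY_i:\sum_iv_i=0\}$. Let $Y_i'$ be its $i$-th projection, and put $\mathcal S=\sum_iY_i'$.

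Given $y_i\in Y_i'$ for each $i$, choose $v^{(i)}\in\mathcal U$ with $v^{(i)}_i=y_i$. The points $\frac1{N-1}\sum_{i\ne j}v^{(i)}_j\in Y_j'$ sum over $j$ to $-\frac1{N-1}\sum_iy_i$. Therefore $-\mathcal S\subseteq(N-1)\mathcal S$, and by convexity $\mathcal S-\mathcal S\subseteq N\mathcal S$.

John's theorem for symmetric convex bodies [18] provides a Euclidean norm $\|\cdot\|_*$ on the span of $\mathcal S-\mathcal S$ whose unit ball $\mathbb B$ satisfies

$$\mathbb B\subseteq\mathcal S-\mathcal S\subseteq\sqrt p\,\mathbb B.$$

This is trivial if the span is $\{0\}$. All nodes select this norm and a point $v^\circ\in\mathcal U$ by a common rule. They then start DAMP afresh in this Euclidean space, with $\theta=1/L$, with $H$ replaced by $\sqrt p$, and with

$$Z_i'=\{(x,y-v_i^\circ):(x,y)\in Z_i,\ y\in Y_i'\}.$$

Since $Y_i'-v_i^\circ\subseteq\mathcal S-\mathcal S$, the new demands have norm at most $\sqrt p$. The new set $\mathcal Y$ is $\mathcal S/N$, which contains $N^{-2}\mathbb B$. So Lemmas 2–4 apply.

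*Violation.* The derivation of (20), with $\epsilon=N^{-2}$, gives $\|Q_T\|_*\le36pN^2L^2$. Every point of $\mathcal S-\mathcal S$ has original norm at most $6NF$, so $\|\cdot\|\le6NF\|\cdot\|_*$. The shifts $v_i^\circ$ sum to zero, so the violation after the first block is at most $N\|Q_T\|\le216pN^4FL^2$.

*Regret.* Number the remaining rounds from $1$. This does not increase $T$, $P_T$ or $V_T$. Given thresholds $\delta_t\ge0$, define a feasible sequence starting at $\tilde{\mathbf u}_1=\mathbf u_1$. Reset $\tilde{\mathbf u}_t=\mathbf u_t$ if $\sum_i\|u_{i,t}-\tilde u_{i,t-1}\|>\delta_t$, and otherwise keep $\tilde{\mathbf u}_t=\tilde{\mathbf u}_{t-1}$. Let $J$ count the resets, and mark the quantities of this sequence by tildes.

The demands (2) of $\tilde{\mathbf u}_t$ form a point of $\mathcal U$. After the shift by $v^\circ$, Lemma 4 applies, and each reset adds at most $2N\sqrt p$ to their path length. Thus

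$$\operatorname{Reg}(T)\le G\sum_t\delta_t+C\tilde\Gamma_T+4NGR(1+2J).$$

For $\delta_t=\sqrt{NRP_T/T}$ we have $J\le\sqrt{TP_T/(NR)}$ and $\tilde P_T\le P_T$. This gives the first form of $\Gamma_T$.

Now take $\delta_t=NR/\sqrt t$, and consider consecutive reset times $t<t'$, including time $1$ as the first. If $t'\le4t$, the increments between them contribute at least $NR/2$ to $V_T$. Hence $J\le2V_T/(NR)+\log_4T$. A reset at $t'$ has size at most $\delta_{t'-1}+\sum_i\|u_{i,t'}-u_{i,t'-1}\|$, so $\tilde V_T\le NRJ+V_T$. This gives the second form. ∎

### H. Proof of Corollary 1

Restart DAMP at each time $2^r$, with block length $L_r=(r+1)^2$, $\theta=L_r^{-1/2}$ and $b_k\equiv0$. In each block, estimate the mean anchor by push-sum [16] started with unit weights. Node $i$ obtains $\sum_j\Phi_{ij}a_{j,k}/\sum_j\Phi_{ij}$, where $\Phi$ is the product of the mixing matrices of the block.

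Any $NB$ consecutive rounds contain $N-1$ full windows, so the product of their matrices has all entries at least $\alpha=\underline w^{NB}$. Multiplying a row vector on the right by a column stochastic matrix replaces its entries by convex combinations. If the matrix has entries at least $\alpha$, the range of the row is multiplied by at most $1-\alpha$. So for $L_r\ge NB$, each row of $\Phi$ has entries at least $\alpha$ and range at most $\eta_r=(1-\alpha)^{\lfloor L_r/(NB)\rfloor}$.

Each estimate therefore has error at most $H\eta_r/\alpha$, and each price has error at most $\gamma2^rH\eta_r/\alpha$. This is below $GR/(2H2^{r/2})$ for all $r\ge r_0(N,B,\underline w)$. The earlier epochs contribute at most $C_0$.

In later epochs Lemmas 2–4 apply. Appendix D and (17) give total regret at most $C\Gamma_T$. By (10) and (19), $\|S_k\|^2\le62H^2k/\theta$, so (18) bounds the violation in epoch $r$ by $NH(8L_r^{3/4}2^{r/2}+L_r)$. Under Assumption 3, (20) bounds it by $36NH^2L_r^{3/2}/\epsilon$. Sum over $r\le\log_2T$. ∎

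### I. Proof of Theorem 5

Let $\bar x_t$ and $\bar x_t'$ be the mean decisions of $\mathcal A$ and $\mathcal A'$, and let $j$ denote the phase containing $t$. Expectations cover both the instance and the algorithm's independent randomness. A lower bound on the average over instances holds for at least one fixed instance.

In both examples the minimizers can be chosen constant on phases. So $P_T\le NR(K-1)$, and the hypothesis gives

$$\mathbb E\operatorname{Reg}(T)\le4\kappa N\sqrt{TK}. \tag{21}$$

*Part 1.* Use Example 1 with $K=\lfloor D/(112\kappa)^2\rfloor\ge1$ and $T=KD$. The total cost in round $t$ is $-m\big(\sigma_j\bar x_t+\pi_j(\bar x_t+\bar x_t')\big)$. Its feasible minimum is $-m$, attained when the groups play $\sigma_j$ and $-\sigma_j$. Also $\operatorname{Reg}^c(T)\ge m\Lambda\sum_t(\bar x_t+\bar x_t')$. Hence

$$\operatorname{Reg}(T)+\operatorname{Reg}^c(T)\ge m\sum_t\big(1-\sigma_j\bar x_t+(\Lambda-\pi_j)(\bar x_t+\bar x_t')\big).$$

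Write $\pi_{j+1}=\pi_j+\nu_j\sigma_j$, where $\nu_j\in[0,1/2]$ depends only on earlier signs. Decisions in phase $j$ do not depend on later signs, so $\Lambda$ may be replaced by $\pi_{j+1}$ in expectation. Moreover, $\bar x_t'$ does not depend on $\sigma_j$. The summand therefore has expectation

$$\mathbb E\big[1-(1-\nu_j)\sigma_j\bar x_t\big]\ge\mathbb E\nu_j=\mathbb E[\sigma_j\Lambda].$$

Let $Z=\sum_j\sigma_j$. Since $\mathbb EZ^2=K$ and $\mathbb EZ^4\le3K^2$, Hölder's inequality gives $\mathbb E[Z\Lambda]=\frac12\mathbb E|Z|\ge\sqrt{K/12}$. Thus

$$\mathbb E\operatorname{Reg}(T)+\mathbb E\operatorname{Reg}^c(T)\ge mD\sqrt{K/12}\ge ND\sqrt K/14.$$

By (21) and the choice of $K$, we have $\mathbb E\operatorname{Reg}(T)\le4\kappa NK\sqrt D\le ND\sqrt K/28$. Using $K\ge D/(2(112\kappa)^2)$ and $D\ge L/2$,

$$\mathbb E\operatorname{Reg}^c(T)\ge ND\sqrt K/28\ge cNL^{3/2}/\kappa.$$

*Part 2.* Use Example 2. Here $K\le4T/L$, $p=4K$, and $\operatorname{Reg}^c(T)=m\|\sum_t(\bar x_t-\bar x_t')\|$. The optimal cost in phase $j$ is $-2m$ if $e_j=e_j'$ and $-m$ otherwise. With $\phi_t=\langle e_j,\bar x_t\rangle$ and $\phi_t'=\langle e_j',\bar x_t'\rangle$, inequality (21) gives

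$$m\sum_t\mathbb E\big[\tfrac32-\phi_t-\phi_t'\big]\le\frac{8\kappa NT}{\sqrt L}\le\frac{mT}{12}.$$

Hence $\sum_t\mathbb E[\phi_t+\phi_t']\ge17T/12$.

Let $\zeta=\sum_j(e_j-e_j')$. Its entries lie in $[-1,1]$, and $\|\zeta\|\le\sqrt{2K}$. Since $\bar x_t$ is nonnegative with coordinate sum at most one,

$$\langle\zeta,\bar x_t\rangle\ge\mathbb I\{e_j\ne e_j'\}\phi_t-(1-\phi_t).$$

The event $\{e_j\ne e_j'\}$ has probability $1/2$. It is independent of $e_j$, the earlier phases and the algorithm's randomness taken together, and these determine $\phi_t$. So $\mathbb E\langle\zeta,\bar x_t\rangle\ge\frac32\mathbb E\phi_t-1$. Symmetrically, $-\mathbb E\langle\zeta,\bar x_t'\rangle\ge\frac32\mathbb E\phi_t'-1$. Summing,

$$\mathbb E\Big\langle\zeta,\sum_t(\bar x_t-\bar x_t')\Big\rangle\ge\frac32\cdot\frac{17T}{12}-2T=\frac T8.$$

Cauchy–Schwarz gives $\mathbb E\operatorname{Reg}^c(T)\ge mT/(8\sqrt{2K})\ge N\sqrt{LT}/91$. ∎

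## References

[1] D. Wang, D. Zhu, K. C. Sou, and J. Lu, "Distributed online optimization with coupled inequality constraints over unbalanced directed networks," arXiv:2309.01509, 2023.

[2] S. Lee and M. M. Zavlanos, "On the sublinear regret of distributed primal-dual algorithms for online constrained optimization," arXiv:1705.11128, 2017.

[3] X. Li, X. Yi, and L. Xie, "Distributed online optimization for multi-agent networks with coupled inequality constraints," *IEEE Trans. Autom. Control*, 2021.

[4] X. Yi, X. Li, L. Xie, and K. H. Johansson, "Distributed online convex optimization with time-varying coupled inequality constraints," *IEEE Trans. Signal Process.*, 2020.

[5] Y. Zhou, X. Wang, and T. Li, "Distributed online economic dispatch with time-varying coupled inequality constraints," arXiv:2512.16241, 2025.

[6] Z. Pan, H. Lei, F. Zuo, Z. Bian, and T. Li, "Distributed online convex optimization with nonseparable costs and constraints," arXiv:2602.10452, 2026.

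[7] H. Yu and M. J. Neely, "A low complexity algorithm with $O(\sqrt T)$ regret and $O(1)$ constraint violations for online convex optimization with long term constraints," *J. Mach. Learn. Res.*, 2020.

[8] H. Guo, X. Liu, H. Wei, and L. Ying, "Online convex optimization with hard constraints: Towards the best of two worlds and beyond," *NeurIPS*, 2022.

[9] H. Liu, X. Xiao, and L. Zhang, "Augmented Lagrangian methods for time-varying constrained online convex optimization," arXiv:2205.09571, 2022.

[10] Y. Wan, T. Wei, B. Xue, M. Song, and L. Zhang, "Optimal and efficient algorithms for decentralized online convex optimization," *J. Mach. Learn. Res.*, 2025.

[11] L. Zhang, S. Lu, and Z.-H. Zhou, "Adaptive online learning in dynamic environments," *NeurIPS*, 2018.

[12] S. Boyd, N. Parikh, E. Chu, B. Peleato, and J. Eckstein, "Distributed optimization and statistical learning via the alternating direction method of multipliers," *Found. Trends Mach. Learn.*, 2011.

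[13] A. Cutkosky and F. Orabona, "Black-box reductions for parameter-free online learning in Banach spaces," *COLT*, 2018.

[14] F. Orabona and D. Pál, "Coin betting and parameter-free online learning," *NeurIPS*, 2016.

[15] M. J. Weinberger and E. Ordentlich, "On delayed prediction of individual sequences," *IEEE Trans. Inf. Theory*, 2002.

[16] A. Nedić and A. Olshevsky, "Distributed optimization over time-varying directed graphs," *IEEE Trans. Autom. Control*, 2015.

[17] T. M. Cover, "Behavior of sequential predictors of binary sequences," *Trans. Fourth Prague Conf. on Information Theory*, 1965.

[18] K. Ball, "An elementary introduction to modern convex geometry," in *Flavors of Geometry*, Cambridge Univ. Press, 1997.
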